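# A Monotonicity Proof of Global Convergence for Learning Algorithms with VLRPs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Feng and Tirozzi found a family of vanishing learning rate parameters (VLRPs) for which a noisy gradient algorithm converges to the global minima of its energy. We give a short proof of their theorem that uses no result on simulated annealing. Once the energy is shifted so as to be slightly negative at its global minima, a weighted $L^2$ norm of the density is eventually nonincreasing, and convergence follows from the Cauchy–Schwarz inequality. No spectral gap of a Gibbs measure, partition function or Gronwall argument is needed. The equation for the VLRPs is integrated explicitly, which also corrects a constant in the published upper bound.

**Keywords**—Vanishing learning rate parameters (VLRPs), Simulated annealing, Global minima, Liapunov function, Poincaré inequality.

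## 1. INTRODUCTION

Learning algorithms with a decreasing learning rate $\eta(t)$ are often modelled by the equation

$$dX_t=\eta(t)\,\bigl(b(X_t)\,dt+dB_t\bigr),\qquad b=-\nabla U. \tag{1}$$

With the rates customary in stochastic approximation, such as $1/t$, the process may end in a local minimum of $U$. In [1], rates of order $1/\log t$ are proposed to prevent this. In [2], Feng and Tirozzi define a family of VLRPs by an integro-differential equation. Their main theorem [2, Theorem 7] states that the equation has a unique solution, that the solution lies between rates of order $1/\log t$ and $1/\sqrt{\log t}$, and that it makes (1) converge to the global minima. They obtain the solution from a sequence of contraction mappings. For the convergence, which is the difficult part, they change time and quote an annealing theorem from [3].

Several proofs of such annealing theorems are known. In [4,5], and recently in [6], the process is compared with one at fixed temperature. In [7,8], a logarithmic Sobolev inequality controls the relative entropy. The shortest proof we know is the $L^2$ argument of Holley, Kusuoka and Stroock [9,10], of which a concise account is given in [11, Remark 11 and Lemmas 12, 13]. It differentiates the $L^2$ norm of the density with respect to the Gibbs measure, and then takes three further steps.

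(I) The spectral gap of the Gibbs measure is bounded below as a function of the temperature. A comparison of weights gives a rough constant, and a geometric argument gives the critical one.

(II) The resulting differential inequality, whose coefficients depend on time, is integrated.

(III) The partition function is bounded below, to show that the Gibbs measure concentrates.

These steps keep the law of $X_t$ comparable with the Gibbs measure, which is more than the theorem asks. We retain the differentiation, in the unnormalized form that appears in [11, equation (6)], but apply it to an energy that *changes sign*. The term produced by cooling, which forces step (II) in the usual argument, then becomes strongly negative near the global minima. As a result the whole derivative is nonpositive. To see this, one needs only $ze^{-z}\le1$, a pointwise bound on the weight, and the ordinary Poincaré inequality of the domain, which involves neither the energy nor the temperature. To our knowledge this use of the shift is new.

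The convergence proof is in Section 2. In Section 3 we deduce the theorem of [2], with the constant $\gamma_0$ proposed there and with the endpoint $\gamma=\gamma_0$ included. The upper bound on $\eta$ printed in [2] fails for some initial data, so we determine exactly when it holds and give a version that is always valid. Finally, we show that the same Liapunov function works above the critical depth.

## 2. A CONVERGENCE THEOREM

### 2.1. Notation and Results

In [2], the process takes values in a compact set $\Omega\subset\mathbb R^d$, and its behavior at the boundary is left implicit. As in [4], we use normal reflection, and we omit the reflection term from the notation. We let $\Omega$ be the closure of any bounded connected open set with Lipschitz boundary. This includes boxes, convex bodies and smooth domains. Integrals with no indicated domain are over $\Omega$.

Let $U\in C^1(\Omega)$, normalized so that $\min U=0$, and put

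$$A=\{U=0\},\qquad D=\max U,\qquad \gamma_0=\sqrt{2D}.$$

This $\gamma_0$ is the constant of [2, Remark 1]. As in [2], the VLRPs are positive and nonincreasing. We write

$$s(t)=\int_0^t\eta(u)\,du,\qquad c=s(1),$$

and assume $1<c<\infty$. It costs nothing to treat the more general dynamics of [2, Theorem 6],

$$dX_t=-\eta(t)\nabla U(X_t)\,dt+\sigma(t)\,dB_t,\qquad \sigma^2=\frac{\gamma^2\eta}{\log s},\qquad t\ge1, \tag{2}$$

where $\gamma>0$ and the law of $X_1$ is arbitrary.

**DEFINITION 1.** *The VLRPs are optimal if $P(U(X_t)\ge\delta)\to0$ for every $\delta>0$. Equivalently, the probability that $X_t$ lies in any given neighborhood of $A$ tends to one.*

We use two classical facts. The first is the Poincaré inequality: if $G\subset\Omega$ has positive measure, there is a constant $K$ such that

$$\int h^2\le K\left(\int|\nabla h|^2+\int_Gh^2\right),\qquad h\in H^1(\Omega). \tag{3}$$

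It also holds with $(\int_Gh)^2$ as the last term.

The second is the Fokker–Planck equation with no flux through the boundary. For $t>1$, the variable $X_t$ has a density $p=p_t\in L^2(\Omega)$, and

$$\langle\partial_tp,\phi\rangle=-\int\left(\frac{\sigma^2}{2}\nabla p+\eta\,p\,\nabla U\right)\cdot\nabla\phi,\qquad \phi\in H^1(\Omega). \tag{4}$$

Time derivatives are understood for almost every $t$. The routine justification of (4), and of the differentiation below, is recalled in Section 2.2.

**THEOREM 2.** *Suppose that $s(t)\to\infty$ and $\gamma\ge\gamma_0$. For any $0<a<\delta$ there is a constant $C$ such that the solution of (2) satisfies*

$$P\bigl(U(X_t)\ge\delta\bigr)\le C\,s(t)^{-(\delta-a)/\gamma^2}$$

*for all large $t$. In particular, the VLRPs are optimal.*

**PROOF.** Let $\lambda=2\eta/\sigma^2=(2/\gamma^2)\log s$ be the inverse temperature, so that $\lambda\to\infty$. Define

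$$V=U-a,\qquad h=p\,e^{\lambda V},\qquad L(t)=\int p^2e^{\lambda V}.$$

We claim that $L$ is eventually nonincreasing. The expression in parentheses in (4) equals $\frac12\sigma^2e^{-\lambda V}\nabla h$. Taking $\phi=h$, we get

$$L'=\lambda'\int Ve^{-\lambda V}h^2-\sigma^2\int e^{-\lambda V}|\nabla h|^2.$$

Since $\lambda'=\lambda\sigma^2/(\gamma^2s)$, this reads

$$\frac{\gamma^2s}{\sigma^2}\,L'=\int\lambda Ve^{-\lambda V}\,h^2-\gamma^2\int s\,e^{-\lambda V}\,|\nabla h|^2. \tag{5}$$

The first weight, $\lambda Ve^{-\lambda V}$, is at most $1$ everywhere. On the set $G=\{U<a/2\}$, which has positive measure, it is at most $-\lambda a/2$. The second weight, $se^{-\lambda V}$, is at least $e^{\lambda a}$, because $s=e^{\lambda\gamma^2/2}\ge e^{\lambda D}$. Hence the right side of (5) is at most

$$\int h^2-\frac{\lambda a}{2}\int_Gh^2-\gamma^2e^{\lambda a}\int|\nabla h|^2.$$

From some time $t_0>1$ on, both $\lambda a/2$ and $\gamma^2e^{\lambda a}$ exceed $K$, and this quantity is nonpositive by (3). The claim is proved.

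For $t\ge t_0$, the Cauchy–Schwarz inequality now gives

$$P\bigl(U(X_t)\ge\delta\bigr)^2\le L(t)\int_{\{U\ge\delta\}}e^{-\lambda V}\le L(t_0)\,|\Omega|\,s(t)^{-2(\delta-a)/\gamma^2}.\qquad ∎$$

### 2.2. The Forward Equation

Equation (4) is also the starting point of the $L^2$ and entropy proofs. It holds for any bounded drift and concerns only finite time intervals. We include a derivation because our boundary need not be smooth.

Fix $I=[t_1,t_2]\subset(1,\infty)$. Let $R$ be reflecting Brownian motion in $\Omega$, started from $X_1$ at time $1$ and driven by $\sigma\,dW$. Its density is bounded uniformly on $I$ [12]. The solution of (2) up to time $t_2$ is obtained from $R$ by a Girsanov change of measure, whose density $Z$ is square integrable because $\eta b/\sigma$ is bounded. Therefore

$$|Ef(X_t)|=|E\,Zf(R_t)|\le C\|f\|_{L^2(\Omega)},\qquad t\in I.$$

So $p_t$ exists and is bounded in $L^2(\Omega)$ on $I$, and $F=\eta\,p\,b$ belongs to $L^2(I\times\Omega)$.

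Let $\phi$ be a Neumann eigenfunction, with $-\Delta\phi=\mu\phi$. On $I$ we have Itô's formula

$$d\phi(R_t)=\sigma\nabla\phi(R_t)\cdot dW_t-\tfrac12\mu\sigma^2\phi(R_t)\,dt,$$

which for a nonsmooth boundary is Fukushima's decomposition [13, Chapter 5]. After the change of measure, the local martingale part is a true martingale, since $E\,Z(\int_I|\nabla\phi(R_t)|^2dt)^{1/2}<\infty$. Taking expectations gives

$$\frac{d}{dt}\int p\,\phi=-\frac{\mu\sigma^2}{2}\int p\,\phi+\int F\cdot\nabla\phi. \tag{6}$$

By Lions' existence theorem [14, Chapter III], the heat equation with a source,

$$\langle\partial_tq,\phi\rangle=\int\left(F-\frac{\sigma^2}{2}\nabla q\right)\cdot\nabla\phi\quad(\phi\in H^1),\qquad q_{t_1}=p_{t_1},$$

has a solution in $\mathcal W=L^2(I;H^1)\cap H^1(I;(H^1)')$. Its coefficients in the eigenfunction basis also solve (6). Hence $q=p$, which proves (4).

Finally, for every $v\in\mathcal W$ the function $\int v^2$ is absolutely continuous, with derivative $2\langle\partial_tv,v\rangle$ [14, Chapter III]. The factor $e^{\lambda V/2}$ is Lipschitz on $I\times\Omega$, and so is its time derivative as a function of $x$, uniformly for almost every $t$. Thus $v=pe^{\lambda V/2}$ belongs to $\mathcal W$, and $L=\int v^2$ is absolutely continuous with the derivative used above.

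## 3. THE OPTIMAL FAMILY OF VLRPS

### 3.1. The Main Theorem

Equation (2) reduces to (1) exactly when $\eta\log s=\gamma^2$. Since $\eta=s'$, this is a separable equation for $s$, and no fixed point argument is required.

**THEOREM 3** (Feng and Tirozzi [2, Theorem 7], with the upper bound corrected). *Let $\gamma\ge\gamma_0$, and let $\eta$ be prescribed on $[0,1]$, positive and nonincreasing, with $\eta(1)=\gamma^2/\log c$.*

(a) *With these initial data, there is exactly one solution of*

$$\eta'(t)=-\frac{\eta^3(t)}{\gamma^2\int_0^t\eta(u)\,du},\qquad t\ge1. \tag{7}$$

(b) *This solution is an optimal family of VLRPs for (1).*

(c) *For all $t\ge1$, and with $\kappa=2/c$,*

$$\frac{\gamma^2\eta(1)}{\eta(1)\log t+\gamma^2}\le\eta(t)\le\frac{\gamma\,\eta(1)}{\sqrt{\kappa\,\eta(1)^2\log t+\gamma^2}}. \tag{8}$$

*The upper bound with $\kappa=1$, which is the one printed in [2], holds for all $t\ge1$ if and only if $c\le2$. It holds for all large $t$ whatever the value of $c$.*

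**PROOF.** (a) As long as $\eta>0$, equation (7) says that $(\gamma^2/\eta-\log s)'=0$. By the initial condition, it is then equivalent to

$$\eta\log s=\gamma^2. \tag{9}$$

This relation prevents $\eta$ from reaching zero at a finite time, so it holds for all $t\ge1$. Integrating it gives

$$s\log s-s=\gamma^2(t-1)+c\log c-c. \tag{10}$$

On $[c,\infty)$ the left side has positive derivative and tends to infinity. So (10) determines a unique smooth function $s(t)\ge c$, which increases to infinity. Its derivative satisfies (9), and is therefore a positive decreasing solution of (7).

(b) By (9) we have $\sigma=\eta$, and Theorem 2 applies.

(c) Since $\eta$ is nonincreasing, $s(t)\le ct$ for $t\ge1$. Hence

$$\frac{\gamma^2}{\eta}=\log s\le\frac{\gamma^2}{\eta(1)}+\log t,\qquad\qquad \left(\frac{\gamma^2}{\eta^2}\right)'=\frac2s\ge\frac{2}{ct}.$$

The first inequality is the lower bound in (8), and the second integrates to the upper bound.

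The upper bound with $\kappa=1$ is equivalent to

$$\int_1^t\left(\frac{2}{s(u)}-\frac1u\right)du\ge0.$$

If $c\le2$, the integrand is nonnegative. If $c>2$, it is negative near $u=1$. In either case $s(u)/u\to0$, because $\eta\to0$, and so the integral tends to $+\infty$. ∎

**REMARK 1.** From $\eta(1)\le c$ we get $\gamma^2\le c\log c$. The correction in (8) is therefore needed whenever $\gamma^2>2\log2$. Equations (9) and (10) also give the exact order $\eta(t)\sim\gamma^2/\log t$, and Theorem 2 gives

$$P\bigl(U(X_t)\ge\delta\bigr)\le t^{-\delta/\gamma^2+o(1)}.$$

**REMARK 2.** In [2, Theorem 6], convergence for $\gamma>\gamma_0$ is written as $P(X_t\in A)\to1$. If $A$ has measure zero, this must be read as in Definition 1, since $X_t$ has a density. If $A$ has positive measure, it is literally true, and (5) proves it as follows.

Take $a=0$. Then $h=p$ on $A$, so the second form of (3) gives $L\le\int h^2\le K(\int|\nabla h|^2+1)$. Whenever $L\ge2K$, it follows that $\int h^2\le2K\int|\nabla h|^2$. Since $se^{-\lambda D}\to\infty$, identity (5) shows that $L'\le0$ at all sufficiently large such times. Thus $L$ stays bounded as $t\to\infty$, and

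$$P(X_t\notin A)^2\le L(t)\int_{\{U>0\}}e^{-\lambda U}\longrightarrow0.$$

### 3.2. A Smaller Constant

The proof of the main theorem is complete. However, $\gamma_0$ is offered in [2] only as a rough value, and a smaller one is used in the simulations there. The same function $L$ covers this case if (3) is applied locally.

Let $D_*\le D$ be the infimum of the numbers $r\geq0$ such that every $x\in\Omega$ can be joined to $A$ by a path in $\Omega$ on which $U\le U(x)+r$. This is the analogue of Hajek's critical depth for finite chains [15]; for diffusions, see [10,16]. We claim no novelty for this threshold. The device of covering a path by overlapping neighborhoods is also known; compare [10] and the discussion of condition (H2) in [6].

**THEOREM 4.** *Theorems 2 and 3 remain true if the condition $\gamma\ge\gamma_0$ is replaced by $\gamma^2>2D_*$.*

**PROOF.** We only have to show that the right side of (5) is nonpositive for large $\lambda$. Put $w=\lambda Ve^{-\lambda V}$ and $\theta=\gamma^2/2$, so that $s=e^{\lambda\theta}$. Choose $\epsilon>0$ with $D_*<\theta-2\epsilon$.

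Every point of $\Omega$ has arbitrarily small relatively open neighborhoods on which the Poincaré inequality holds, namely bi-Lipschitz images of cubes or half-cubes. Given $x\in\Omega$, take a path from $x$ to $A$ on which $V<V(x)+\theta-2\epsilon$. Along it choose such neighborhoods $O_0\ni x,\ O_1,\dots,O_m\subset G$, each meeting the next, and so small that

$$V>V(x)-\epsilon\ \text{ on }O_0,\qquad V<V(x)+\theta-2\epsilon\ \text{ on }T=\bigcup_jO_j.$$

Apply (3) successively on $O_0,\dots,O_{m-1}$, with $O_j\cap O_{j+1}$ in the role of $G$. This gives

$$\int_{O_0}h^2\le C_x\left(\int_T|\nabla h|^2+\int_Gh^2\right), \tag{11}$$

where $C_x$ depends on neither $h$ nor $\lambda$. The number $\rho=\sup_{O_0}w^+$ is at most $1$, and at every point of $T$ it satisfies

$$\rho\le\lambda D\,e^{-\lambda(V(x)-\epsilon)}\le\lambda D\,e^{-\lambda\epsilon}\,s\,e^{-\lambda V}.$$

Multiply (11) by $\rho$ and sum over finitely many points $x$ whose sets $O_0$ cover $\Omega$. Since $w\le-\lambda a/2$ on $G$, we obtain

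$$\int wh^2\le C\lambda e^{-\lambda\epsilon}\int s\,e^{-\lambda V}|\nabla h|^2+\left(C-\frac{\lambda a}{2}\right)\int_Gh^2.$$

For large $\lambda$ the first coefficient is less than $\gamma^2$ and the second is negative. ∎

**EXAMPLE 1.** The simulations in [2, Example 5] use $\gamma=2$ and the energy $x^4+x^3-4x^2+x$, which we consider on $[-3,3]$. Its only nonglobal minimum is at $x=1$, with value $-1$. The adjacent maximum is at $x=(\sqrt{65}-7)/8$, with value less than $0.07$. Hence $2D_*<2.14<\gamma^2$, and Theorem 4 applies, although $\gamma_0>4$.

## 4. CONCLUSIONS

The theorem of Feng and Tirozzi follows from two observations. The equation for the VLRPs has the first integral (9), and for every $a>0$ the quantity

$$\int p_t^2\,\exp\left(\frac{2(U-a)}{\eta(t)}\right)$$

is eventually nonincreasing. The first replaces the contraction argument of [2]. The second replaces the change of time and the quoted annealing theorem, and it does so without steps (I)–(III) of the usual $L^2$ proof.

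Since the argument never requires the process to approach equilibrium, barriers between different global minima play no part in it. For the same reason, it does not describe how the limiting mass is shared among those minima.
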